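\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\En{\mathcal{E}}
\newcommand\Sph{\mathcal{S}^2}
\newcommand\Mo{\mathcal{M}_1}
\newcommand\Lloc{L^1_{\mathrm{loc}}}
\newcommand\capa{\operatorname{cap}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Large deviations for the zeros of random orthogonal polynomials: beyond the Bernstein-Markov property.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
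\maketitle

\begin{abstract}
The large deviation principle of Zeitouni and Zelditch for the zeros of Gaussian random orthogonal polynomials, extended by Butez to real coefficients, assumes a Bernstein-Markov measure with non-thin support. We prove that, for arbitrary orthogonality measures, a deviation costs at least $n^2$ times its logarithmic energy, or half of this for real coefficients. Examples with varying measures show that this bound is optimal. For a fixed compactly supported measure without weight, a non-degenerate large deviation principle at speed $n^2$ holds if and only if the Christoffel function has $n$-th root asymptotics, and we compute the rate function. On a non-thin support, it is the Zeitouni-Zelditch rate function exactly when the measure is Bernstein-Markov.
\end{abstract}
\tableofcontents

\section{Introduction}
Let $\nu_n$ be a positive measure on $\CC$ such that $\|P\|^2=\int|P|^2d\nu_n$ defines a norm on $\CC_n[X]$. Let $R_k=\gamma_kX^k+\dots$, with $\gamma_k>0$ and $0\le k\le n$, be its orthonormal polynomials. We are interested in the random polynomial and in the empirical measure of its zeros:
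\begin{equation}
P_n=\sum_{k=0}^na_kR_k,\qquad \mu_n=\frac1n\sum_{P_n(z)=0}\delta_z .
\end{equation}
The coefficients are independent, and two cases are treated together:
\begin{center}
\begin{tabular}{l@{\hspace{0.8cm}}l@{\hspace{0.8cm}}l}
Complex case & $\beta=2$ & $a_k$ has density $\pi^{-1}e^{-|z|^2}$ on $\CC$\\
Real case & $\beta=1$ & $a_k\sim\mathcal N(0,\frac12)$, and $\nu_n$ is symmetric.
\end{tabular}
\end{center}
Here and below, symmetric means invariant under $z\mapsto\bar z$.

Zeitouni and Zelditch \cite{ZZ} proved a large deviation principle at speed $n^2$ for $\mu_n$ in the complex case when $\nu_n=e^{-n\phi}\nu$. Butez \cite{But} gave an elementary proof and obtained the real case. His statements have two assumptions. The support $K$ of $\nu$ is non-thin at all its points, and $(\phi,\nu)$ has the Bernstein-Markov property: $\sup_K|P|^2e^{-n\phi}\le e^{o(n)}\|P\|^2$ uniformly on $\CC_n[X]$. The second assumption allows one to replace the norm by a supremum in the joint density of the zeros, and the proof of the upper bound depends on it.

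Later articles changed the law of the coefficients \cite{FZ,GZ,BZ} or the underlying surface \cite{Zel,DGW}. For positive line bundles, deviation estimates go back to Shiffman, Zelditch and Zrebiec \cite{SZZ}. The convergence of $\mu_n$ is well understood for Bernstein-Markov measures and for regular measures, see Bloom and Dauvergne \cite{BD} and Dauvergne \cite{Dau}. Without any assumption on $\nu_n$, the best estimate that we know of is Sodin's inequality \cite{Sod} for Gaussian analytic functions, which has speed $n$. This speed cannot be improved for a general covariance, as the polynomial $a_0+a_1X^n$ shows.

Our aim is to find how much of the theorems of \cite{ZZ,But} remains when both assumptions are removed. The answer is given in terms of
\[
B_{n,k}=\sum_{j=0}^k|R_j|^2,\qquad B_n=B_{n,n},\qquad m_n=\frac1{4\pi n}\Delta\log B_n .
\]
The function $1/B_n$ is the Christoffel function. The probability measure $m_n$ is the expectation of $\mu_n$ in the complex case. We work on the sphere $\Sph=\CC\cup\{\infty\}$, with the chordal distance and the logarithmic energy
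\[
[z,w]=\frac{|z-w|}{\sqrt{(1+|z|^2)(1+|w|^2)}},\qquad \En(\eta)=-\iint\log[z,w]\,d\eta(z)d\eta(w).
\]
For general signed measures the energy is defined by \eqref{series} below. The space $\Mo(\Sph)$ carries the weak topology, given by the bounded Lipschitz distance $d$. We write $\nu_S$ for the uniform measure on the unit circle $S$.

\subsection*{Arbitrary measures}
Let $H_\tau$ be the heat semigroup of the sphere, and set $\tilde\eta=H_{1/n}\eta$.

\begin{theorem}[Universal lower bound on the cost of a deviation]\label{universal}
There are absolute constants $c,C>0$ such that, for every $n\ge1$, every $\nu_n$ and every $r>0$:
\begin{align}
\EE\exp\Big(\frac\beta2n^2\,\En(\tilde\mu_n-\tilde m_n)\Big)&\le e^{Cn\log(n+1)},\label{moment}\\
\PP\big(d(\mu_n,m_n)\ge r\big)&\le e^{-cn^2r^2+Cn\log(n+1)}.\label{concentration}
\end{align}
If $m_n\to\mu_*$, then for every closed set $A\subset\Mo(\Sph)$:
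\begin{equation}\label{upper}
\varlimsup_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in A)\le-\frac\beta2\inf_{\mu\in A}\En(\mu-\mu_*).
\end{equation}
\end{theorem}

For instance, $\nu_n$ may consist of $n+1$ atoms with arbitrary positions and masses. In the complex case, the right-hand side of \eqref{upper} cannot be improved at any pair of measures.

\begin{theorem}[Optimality]\label{optimal}
In the complex case, for any $\mu_*,\mu\in\Mo(\Sph)$ there is a sequence $(\nu_n)$ such that $m_n\to\mu_*$ and, for every open set $O$ containing $\mu$:
\[
\varliminf_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in O)\ge-\En(\mu-\mu_*).
\]
\end{theorem}

The factor $1/2$ of the real case is optimal too. By \cite{But}, for real Kac polynomials the uniform measure $\mu$ on $\{|z|=r\}$, $r<1$, has rate $\frac12\log\frac1r=\frac12\En(\mu-\nu_S)$.

\subsection*{Measures with $n$-th root asymptotics}
We now give the exact rate under an assumption which involves only the Christoffel functions.

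\begin{definition}[Root asymptotics]
The sequence $(\nu_n)$ has root asymptotics if its supports lie in a fixed compact subset of $\CC$ and if, for every $t\in[0,1]$, $\frac1{2n}\log B_{n,\lfloor tn\rfloor}$ converges in $\Lloc(\CC)$ to a subharmonic function $u_t$.
\end{definition}

We will see that there is then a probability measure $\lambda$ on $\CC\times[0,1]$ such that $\lambda(\cdot\times[0,t])=\frac1{2\pi}\Delta u_t$ for all $t$. For a measure $\sigma$ on $\CC\times[0,1]$, let $\bar\sigma$ be its projection on $\CC$. We set
\[
\mu_*=\bar\lambda,\qquad\psi(x,t)=u_t(x),\qquad \phi_0(z)=\tfrac12\log(1+|z|^2).
\]

\begin{definition}[Admissible potential]
A potential of $\mu\in\Mo(\Sph)$ is a function
\begin{equation}\label{potential}
u(z)=a+\phi_0(z)+\int\log[z,w]\,d\mu(w),\qquad a\in\RR .
\end{equation}
It is admissible if $u\le u_1$ and $\mu\ge\bar\alpha$, where $\alpha$ is the restriction of $\lambda$ to the set $\{(x,t)\mid\psi(x,t)<u(x)\}$.
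\end{definition}

\begin{theorem}[Large deviation principle under root asymptotics]\label{LDP}
Assume that $(\nu_n)$ has root asymptotics, and define
\begin{equation}\label{rate}
I(\mu)=\En(\mu-\mu_*)+2\inf_u\int\big(\psi(x,t)-u(x)\big)^+d\lambda(x,t),
\end{equation}
where $u$ runs over the admissible potentials of $\mu$. In the complex case, $(\mu_n)$ satisfies a large deviation principle in $\Mo(\Sph)$ with speed $n^2$ and good rate function $I$. In the real case, the rate function is $I/2$ on symmetric measures and $\infty$ elsewhere. The same holds when $n$ is restricted to a subsequence.
\end{theorem}

In both cases we will say that the zeros are \emph{governed by} $I$. The function $I$ is infinite on measures charging $\infty$, so the principle also holds in $\Mo(\CC)$ by \cite[Lemma 4.1.5]{DZ}. The constraint $\mu\ge\bar\alpha$ does not appear in \cite{ZZ,But}. It says that some zeros are pinned by $\nu_n$, and that they can be released only where the polynomial is exponentially small. Constraints of this type are familiar for discrete orthogonal polynomials since the work of Rakhmanov \cite{Rak} and of Dragnev and Saff \cite{DS}.

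\subsection*{A fixed measure}
Assume now that $\nu_n=\nu$ is a probability measure with infinite compact support $K\subset\CC$. This is the case $\phi=0$ of \cite{ZZ,But}.

\begin{theorem}[Necessary and sufficient condition]\label{fixed}
In the real and in the complex case, the following are equivalent:
\begin{enumerate}
\item[1)] $(\mu_n)$ satisfies a large deviation principle in $\Mo(\Sph)$ at speed $n^2$, with a rate function which is finite at more than one point;
\item[2)] $\frac1{2n}\log B_n$ converges in $\Lloc(\CC)$ to a subharmonic function $g$.
\end{enumerate}
With $\mu_*=\frac1{2\pi}\Delta g$, the zeros are then governed by
\[
I_g(\mu)=\En(\mu-\mu_*)+2\inf_u\int\!\!\int_0^1(tg-u)^+dt\,d\mu_*,
\]
where $u$ runs over the potentials of $\mu$ such that $u\le g$ and $\mu\ge(u^+/g)\,\mu_*$, with $0/0=0$.
\end{theorem}

When $K$ is not polar, $\nu$ is called regular if $\gamma_n^{1/n}\to1/\capa K$, see \cite{ST}. We define
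\[
I_K(\mu)=\En(\mu)+2\sup_{z\in K,\ \mathrm{q.e.}}\Big[\phi_0(z)+\int\log[z,w]\,d\mu(w)\Big]-\log\capa K,
\]
where the supremum ignores polar sets. If $K$ is non-thin at all its points, this is the usual supremum and $I_K$ is the rate function of \cite{ZZ,But}.

\begin{corollary}[Range of validity of the Zeitouni-Zelditch theorem]\label{necessary}
Assume that $K$ is not polar. The zeros are governed by $I_K$ if and only if $\nu$ is regular. If $K$ is non-thin at all its points, this happens if and only if $\nu$ has the Bernstein-Markov property.
\end{corollary}

The closest statement that we know of is due to Berman \cite{Ber}. He proved a necessity result of this kind for Coulomb gases whose particles live on the support of the measure. The next example shows that the support and the limit of the zeros do not determine their large deviations. Discrete measures with quickly decreasing masses are a classical source of irregular measures, see \cite{ST}.

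\begin{proposition}[Two measures on the unit circle]\label{example}
In the complex case, there are two probability measures with support $S$ for which $\mu_n\to\nu_S$ almost surely, as for Kac polynomials, and such that:
\begin{enumerate}
\item[1)] for the first, the zeros are governed by $I_g$ with $g=1+\log^+|z|$, and $I_g$ is larger than the Kac rate function $I_S$ at some measures and smaller at others;
\item[2)] for the second, there is no large deviation principle at speed $n^2$.
\end{enumerate}
\end{proposition}

\subsection*{Outline of the article}
Except in the proof of Theorem \ref{optimal}, we do not use the joint density of the zeros. The strategy is the following:
\begin{enumerate}
\renewcommand\labelenumi{$\arabic{enumi})$}
\item Replace $\nu_n$ by $n+1$ weighted Fekete points;
\item Bound a Gaussian determinant from below by a Cauchy determinant;
\item Order the points as a Leja sequence and find which zeros are pinned;
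\item Compute the probability that $\frac1n\log|P_n|$ stays below an obstacle.
\end{enumerate}
Section 2 contains the notations and the first point. Section 3 carries out the second point and proves Theorems \ref{universal} and \ref{optimal}. Section 4 carries out the last two points and proves Theorem \ref{LDP}. Section 5 treats a fixed measure.

Two ideas are borrowed. Concentration in terms of a regularized energy is known for Coulomb gases \cite{CHM}, and the use of the heat kernel for this purpose comes from \cite{Gar}. The comparison of volumes of sets of polynomials with weighted Vandermonde determinants is in the spirit of \cite{BB}.

\section{Definitions and notations}
We write $N=n+1$ and $V(x)=\prod_{i<j}|x_i-x_j|$. The uniform probability measure on $\Sph$ is $\omega$, and $[z,Z]$ is the distance from $z$ to a set $Z$. The constant $C$ may change from line to line. Standard facts of potential theory can be found in \cite{Ran}.

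\begin{definition}[Energy of a signed measure]
Let $\eta_l\in L^2(\omega)$ be the component of $\eta$ on the spherical harmonics of degree $l$. We set
\begin{equation}\label{series}
\En(\eta)=\frac12\eta(\Sph)^2+\sum_{l\ge1}\frac{\|\eta_l\|^2_{L^2(\omega)}}{2l(l+1)}\in[0,\infty],
\end{equation}
and we write $\En(\eta,\eta')$ for the associated bilinear form.
\end{definition}

This agrees with the double integral for positive measures, and for differences of positive measures of finite energy. The energy is lower semi-continuous and vanishes only at $0$. If $\eta$ has mass zero, $\En(\eta)$ is a multiple of the Dirichlet integral of its potential, so it is invariant under dilations of $\CC$.

The operator $H_\tau$ multiplies $\eta_l$ by $e^{-\tau l(l+1)}$. If $\mu$ is a probability measure, then $\tilde\mu$ has a smooth density bounded by $Cn$, and $d(\mu,\tilde\mu)\le C/\sqrt n$. A disc of radius $r$ has $\omega$-measure $r^2$. Hence, for any set $Z$ of at most $N+1$ points:
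\begin{equation}\label{far}
\int\log\frac1{[z,Z]}\,d\tilde\mu(z)\le C\log N .
\end{equation}

\begin{definition}[Space of potentials, obstacles]
We call $\mathcal L$ the set of all functions \eqref{potential}, with the topology of $L^1(\omega)$. For any function $u$ on $\CC$ we write $\hat u=u-\phi_0$. An obstacle is a function $v$ such that $\hat v$ extends continuously to $\Sph$.
\end{definition}

The map $(\mu,a)\mapsto u$ is a homeomorphism from $\Mo(\Sph)\times\RR$ onto $\mathcal L$, and $\sup\hat u\le a\le\sup\hat u+\frac12$. The function $\frac1n\log|P_n|$ is a potential of $\mu_n$. For an obstacle $v$, the set $\{u\in\mathcal L\mid u\le v\}$ is closed. By Hartogs' lemma, it is a neighborhood of every $u$ such that $\hat u<\hat v$ on $\Sph$.

We will also use the locality of the Laplacian for the fine topology (see \cite[Section 4]{BT} and \cite[Section 1]{BEGZ}): if $u$ and $u'$ are subharmonic on $\CC$, then
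\begin{equation}\label{locality}
\Delta\max(u,u')=\Delta u\quad\text{on the set }\{u>u'\}.
\end{equation}

\begin{lemma}[Nodes]\label{nodes}
There are distinct points $x_0,\dots,x_n$ in the support of $\nu_n$ such that the linear forms $\xi_j(P)=P(x_j)/\sqrt{B_n(x_j)}$ satisfy, on $\CC_n[X]$:
\begin{equation}\label{equivalence}
\max_j|\xi_j(P)|\le\|P\|\le2N\Big(\sum_j|\xi_j(P)|^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from $B_n(z)=\sup_P|P(z)|^2/\|P\|^2$. When $z$ runs over the support, the unit vectors $e(z)=(R_k(z))_k/\sqrt{B_n(z)}$ span $\CC^N$. Choose the $x_j$ so that $|\det(e(x_0),\dots,e(x_n))|$ is at least half of its supremum. By Cramer's rule, $|P(z)|\le2\sqrt{B_n(z)}\sum_j|\xi_j(P)|$ on the support. We square, integrate and use $\int B_nd\nu_n=N$.
\end{proof}

We call these points the nodes, and we set
\[
\Pi=\prod_{j=0}^n(X-x_j),\qquad w_j=\frac{\sqrt{B_n(x_j)}}{|\Pi'(x_j)|},\qquad W^2=\sum_j\frac{w_j^2}{1+|x_j|^2},\qquad Z=\{x_0,\dots,x_n,\infty\}.
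\]
By \eqref{equivalence} and Lagrange interpolation, $B_n(z)=N^{O(1)}|\Pi(z)|^2\sum_jw_j^2|z-x_j|^{-2}$. The last sum lies between $W^2[z,Z]^2$ and $W^2[z,Z]^{-2}$, so that
\begin{equation}\label{kernel}
\Big|\frac12\log B_n(z)-\log|W\Pi(z)|\Big|\le C\log N+\log\frac1{[z,Z]}.
\end{equation}
The right-hand side is $O(\log N)$ in $L^1(\omega)$. Taking Laplacians we obtain, uniformly in $\nu_n$:
\begin{equation}\label{nodesmean}
d\Big(m_n,\frac1N\sum_j\delta_{x_j}\Big)\xrightarrow[n\to\infty]{}0 .
\end{equation}
Letting $z\to\infty$ in the expression of $B_n$ gives $\gamma_n^2=N^{O(1)}\sum_jw_j^2$. Therefore, if the supports lie in a fixed compact subset of $\CC$ and $m_n\to\mu$, then $\mu$ is supported in this set and
\begin{equation}\label{robin}
\frac1{2n}\log B_n-\frac1n\log\gamma_n\longrightarrow\int\log|\cdot-x|\,d\mu(x)\quad\text{in }\Lloc(\CC).
\end{equation}

\section{Large deviations for arbitrary measures}
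In Steps 1 to 3 all the constants are absolute. For $y\in\CC^n$ and $b\in(\CC\setminus\{0\})^n$, we define
\[
T:\CC_n[X]\to\CC^n,\quad TQ=\big(Q(y_l)/b_l\big)_{l},\qquad D(y,b)=\det(1+T^*T)=\det(1+TT^*).
\]
This determinant is a non-increasing function of the $|b_l|$, and $D(y,b/e)\le e^{2n}D(y,b)$. For a polynomial $P$ of degree $n$, we call $\mu_P$ the empirical measure of its zeros and we set
\[
f_P=\frac{|P|}{\sqrt{B_n}},\qquad D_P(y)=D\big(y,(P(y_l))_l\big),\qquad\chi_P(y)=\prod_{l=1}^n\big(1+|\log f_P(y_l)|\big)^{-2}.
\]
We show that $D_{P_n}$ is rarely large, and that $D_P$ is large as soon as $\mu_P$ is far from $m_n$.

\subsection{Step 1: A Gaussian estimate}
\begin{lemma}\label{gaussian}
For every $y\in\CC^n$ we have $\EE\big[D_{P_n}(y)^{\beta/2}\chi_{P_n}(y)\big]\le C^n$.
\end{lemma}

\begin{proof}
Fix $b$, and let $A$ be the matrix of $T^*T$ in the basis $(R_k)$. The expectation of $e^{-|TP_n|^2}$ is $\det(1+A)^{-1}$ in the complex case and $\det(1+\frac12(A+\bar A))^{-1/2}$ in the real case. As $\log\det$ is concave, it is at most $D(y,b)^{-\beta/2}$ in both cases.

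For $k\in\mathbb Z^n$, take $b_l=e^{k_l}\sqrt{B_n(y_l)}$ and consider the event that $e^{k_l-1}<f_{P_n}(y_l)\le e^{k_l}$ for all $l$. On this event $|TP_n|^2\le n$, so its probability is at most $e^nD(y,b)^{-\beta/2}$. On the same event, $D_{P_n}(y)\le e^{2n}D(y,b)$ and $\chi_{P_n}(y)\le C^n\prod_l(1+|k_l|)^{-2}$. It remains to sum over $k$.
\end{proof}

\subsection{Step 2: Lower bound on the determinant}
\begin{lemma}\label{loewner}
Let $P$ have degree $n$, with $\|P\|\le N^2$, and let $\eta=\mu_P-m_n$. Then:
\[
\int\log D_P\,d\tilde\mu_P^{\otimes n}\ge n^2\En(\tilde\eta)-Cn\log N .
\]
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_n$ have law $\tilde\mu_P$ and $y'_1,\dots,y'_n$ have law $\tilde m_n$, all independent. With $r=P/\Pi$, we define
\[
Q_i=\frac{P-r(y'_i)\Pi}{X-y'_i}\in\CC_n[X].
\]
As $\Pi$ vanishes at the nodes, $\xi_j(Q_i)=\xi_j(P)/(x_j-y'_i)$. By \eqref{equivalence}, $\|Q_i\|\le2N^4/[y'_i,Z]$, however large $r(y_i')$ may be. On the other hand:
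\begin{equation}\label{identity}
\frac{Q_i(y_l)}{P(y_l)}-\frac1{y_l-y'_i}=-\frac{r(y'_i)}{r(y_l)}\,\frac1{y_l-y'_i}.
\end{equation}
This is the usual decomposition of the Loewner matrix of $r$ into two Cauchy matrices.

Take $b_l=P(y_l)$, and let $\Lambda:\CC_n[X]\oplus\CC^n\to\CC^n$ be the map $(Q,h)\mapsto TQ+h$. Then $\det\Lambda\Lambda^*=D_P(y)$. The $i$-th column of \eqref{identity} is $\Lambda E_i$, where $E_i=\big(Q_i,((y'_i-y_l)^{-1})_l\big)$. The Cauchy-Binet formula and the inequalities of Cauchy-Schwarz and Hadamard give:
\begin{equation}\label{hadamard}
D_P(y)\prod_i|E_i|^2\ge\prod_l\frac{|r(y'_l)|^2}{|r(y_l)|^2}\times\frac{V(y)^2V(y')^2}{\prod_{l,i}|y_l-y'_i|^2}.
\end{equation}
We take logarithms and average over $y$ and $y'$. By \eqref{far}, each $\log|E_i|$ has mean at most $C\log N$.

By \eqref{kernel} and \eqref{far}, we can replace $|r|$ by $f_P$ with a total error $O(n\log N)$, since the constant $W$ cancels. We have
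\begin{equation}\label{logf}
\log f_P(z)=c_P+n\int\log[z,w]\,d\eta(w),\qquad c_P=\int\log f_P\,d\omega .
\end{equation}
Up to this error, the first factor on the right of \eqref{hadamard} therefore contributes $2n^2\En(\eta,\tilde\eta)$. By \eqref{series}, this is at least $2n^2\En(\tilde\eta)$.

The second factor equals its chordal version multiplied by $\prod_l[y_l,\infty]^2[y'_l,\infty]^2$. Up to $O(n\log N)$, it contributes
\[
-n(n-1)\big(\En(\tilde\mu_P)+\En(\tilde m_n)\big)+2n^2\En(\tilde\mu_P,\tilde m_n)\ge-n^2\En(\tilde\eta).
\]
Adding the contributions proves the lemma.
\end{proof}

\subsection{Step 3: Proof of the universal bound}
\begin{proof}[Proof of Theorem \ref{universal}]
Let $\Omega$ be the event $\{\|P_n\|\le N^2,\ c_{P_n}\ge-N^3\}$. For each $z$, the real or the imaginary part of $P_n(z)/\sqrt{B_n(z)}$ is a Gaussian variable of variance at least $1/4$. Hence $\EE f_{P_n}(z)^{-1/2}\le C$, and Jensen's inequality gives $\EE e^{-c_{P_n}/2}\le C$. As $\EE e^{\|P_n\|^2/2}\le2^N$, we get $\PP(\Omega^c)\le Ce^{-N^3/2}$. By \eqref{far} we always have $\En(\tilde\mu_n-\tilde m_n)\le C\log N$. So $\Omega^c$ contributes at most $C$ to the expectation in \eqref{moment}.

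On $\Omega$ we have $|c_{P_n}|\le N^3$, because $f_P\le\|P\|$. By \eqref{logf}, $\int|\log f_{P_n}|d\tilde\mu_n\le CN^3$, and concavity gives $\int\log\chi_{P_n}d\tilde\mu_n^{\otimes n}\ge-Cn\log N$. We now use $\tilde\mu_n\le Cn\,\omega$, Jensen's inequality and Lemma \ref{loewner}. On $\Omega$:
\[
\int D_{P_n}^{\beta/2}\chi_{P_n}\,d\omega^{\otimes n}\ge(Cn)^{-n}\int D_{P_n}^{\beta/2}\chi_{P_n}\,d\tilde\mu_n^{\otimes n}\ge N^{-Cn}\exp\Big(\frac\beta2n^2\En(\tilde\mu_n-\tilde m_n)\Big).
\]
By Lemma \ref{gaussian}, the left-hand side has expectation at most $C^n$. This proves \eqref{moment}.

The Dirichlet integral of a $1$-Lipschitz function is bounded, so $d(\mu_n,m_n)^2\le C\En(\tilde\mu_n-\tilde m_n)+C/n$. Markov's inequality gives \eqref{concentration}. Finally, if $m_n\to\mu_*$ and $A$ is closed, compactness and lower semi-continuity give
\[
\varliminf_{n\to\infty}\inf_{\mu\in A}\En(\tilde\mu-\tilde m_n)\ge\inf_{\mu\in A}\En(\mu-\mu_*),
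\]
and \eqref{upper} follows.
\end{proof}

\subsection{Step 4: Optimality}
\begin{proof}[Proof of Theorem \ref{optimal}]
For large $n$, we first choose points $x_0,\dots,x_n$ and $z_1,\dots,z_n$ with three properties. Their empirical measures tend to $\mu_*$ and $\mu$ respectively. Their chordal distances to each other and to $\infty$ are at least $n^{-2}$. Finally,
\[
\varliminf_{n\to\infty}\frac1{n^2}\log\mathcal C_n\ge-\En(\mu-\mu_*),\qquad\text{where}\quad\mathcal C_n=\frac{V(x)^2V(z)^2}{\prod_{j,i}|x_j-z_i|^2}.
\]
To find them, fix $\tau$ and sample the points independently from $H_\tau\mu_*$ and $H_\tau\mu$, which have bounded densities. The separation holds with probability tending to $1$. By the law of large numbers, $n^{-2}\log\mathcal C_n$ tends in probability to $-\En(H_\tau(\mu-\mu_*))\ge-\En(\mu-\mu_*)$. We then let $\tau$ tend to $0$ slowly.

For $\zeta\in\CC^n$ let $p_\zeta=\prod_i(X-\zeta_i)$. We take $\nu_n=\sum_j|p_z(x_j)|^{-2}\delta_{x_j}$. Its nodes are the $x_j$, so $m_n\to\mu_*$ by \eqref{nodesmean}. The Gram matrix $G$ of $1,\dots,X^n$ has determinant $V(x)^2/\prod_j|p_z(x_j)|^2$. The usual change of variables from coefficients to roots \cite{ZZ,But} shows that the zeros have density
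\[
\pi^{-n}\det G\ V(\zeta)^2\,\|p_\zeta\|^{-2N}.
\]
If $|\zeta_i-z_i|\le n^{-5}$ for all $i$, then $V(\zeta)\ge V(z)/2$ and $\|p_\zeta\|^2\le2N$ for large $n$. This polydisc has therefore probability at least $N^{-Cn}\mathcal C_n$, and $\mu_n\in O$ on it for large $n$.
\end{proof}

\section{Large deviations under root asymptotics}
In this section we prove Theorem \ref{LDP}. All the arguments apply along a subsequence. After a dilation, we can assume that the supports lie in the disc $\mathbb D=\{|z|\le1/2\}$, whose diameter is $1$.

\subsection{Step 1: Ordering the nodes}
We label the nodes from the last to the first. Once $x_{k+1},\dots,x_n$ are chosen, $x_k$ is a node at which the maximum
\begin{equation}\label{greedy}
\Gamma_k=\max_{j}\ w_j\prod_{i>k}|x_j-x_i|
\end{equation}
is attained. The sequence $(\Gamma_k)$ is non-decreasing. So is $(\gamma_k)$, because $1/\gamma_k$ is the least norm of a monic polynomial of degree $k$.

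Let $\Pi_k=\prod_{j\le k}(X-x_j)$. For $j\le k$, the quantity maximized in \eqref{greedy} is $\sqrt{B_n(x_j)}/|\Pi_k'(x_j)|$. Hence the Lagrange interpolant $L_kP$ of $P\in\CC_n[X]$ at $x_0,\dots,x_k$ satisfies:
\begin{equation}\label{interpolation}
|L_kP(z)|\le\|P\|\,\Gamma_k\,|\Pi_k(z)|\sum_{j\le k}\frac1{|z-x_j|}.
\end{equation}
The next lemma does not require root asymptotics.

\begin{lemma}\label{ordering}
We have $\sum_{k\le n}|\log(\Gamma_k/\gamma_k)|\le Cn\log N$. Moreover, if $t\in(0,1]$ and $k=\lfloor tn\rfloor$:
\[
d\Big(\frac1{k+1}\sum_{j\le k}\delta_{x_j},\ \frac1{4\pi k}\Delta\log B_{n,k}\Big)\xrightarrow[n\to\infty]{}0 .
\]
\end{lemma}

\begin{proof}
Let $\nu^{(k)}=\frac1N\sum_{j\le k}\delta_{x_j}/B_n(x_j)$. The Gram determinants of $1,\dots,X^k$ for $\nu_n$ and for $\nu^{(k)}$ are $\prod_{j\le k}\gamma_j^{-2}$ and $N^{-k-1}\prod_{j\le k}\Gamma_j^{-2}$. For $k=n$, they agree up to a factor $N^{O(n)}$ by \eqref{equivalence}. Applying \eqref{interpolation} to $R_k$ and letting $z\to\infty$ gives $\gamma_k\le N\Gamma_k$ for each $k$. These two facts prove the first claim.

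It follows that the two determinants agree up to $N^{O(n)}$ for every $k$. The norm associated to $\nu^{(k)}$ is at most $\|\cdot\|$. So, on $\CC_k[X]$, the complex Gaussian law defined by $\nu_n$ is at most $N^{Cn}$ times the one defined by $\nu^{(k)}$. We apply \eqref{concentration} and \eqref{nodesmean} to $\nu^{(k)}$, whose nodes are $x_0,\dots,x_k$. Under both laws, the distance between the empirical measure of the zeros and $\frac1{k+1}\sum_{j\le k}\delta_{x_j}$ then tends to $0$ in probability. Under the first law, the mean of this empirical measure is $\frac1{4\pi k}\Delta\log B_{n,k}$.
\end{proof}

Assume now that $(\nu_n)$ has root asymptotics, and let $\lambda_t=\frac1{2\pi}\Delta u_t$. Lemma \ref{ordering} shows that
\begin{equation}\label{lambda}
\frac1n\sum_{k=0}^n\delta_{(x_k,k/n)}\longrightarrow\lambda,\qquad\text{where }\lambda(\cdot\times[0,t])=\lambda_t .
\end{equation}
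This proves the existence of $\lambda$. Its second marginal is the Lebesgue measure, and $m_n\to\mu_*$. By \eqref{robin}, applied in degree $\lfloor tn\rfloor$, the limit $c(t)=\lim\frac1n\log\gamma_{\lfloor tn\rfloor}$ exists and
\begin{equation}\label{ut}
u_t(z)=c(t)+\int\log|z-x|\,d\lambda_t(x).
\end{equation}
Both $c(t)$ and $u_t$ are non-decreasing in $t$, and $u_0$ is the constant $c(0)$. Hence $\psi$ is bounded on $\mathbb D\times[0,1]$, and $\mu_*$ has finite energy. Lemma \ref{ordering} also gives
\begin{equation}\label{Gamma}
\frac1n\sum_k\Big|\frac1n\log\Gamma_k-c(k/n)\Big|\longrightarrow0 .
\end{equation}
By monotonicity, $\frac1n\log\Gamma_{\lfloor tn\rfloor}\to c(t)$ at every continuity point $t\in(0,1)$ of $c$.

\begin{remark}[Subsequences]\label{helly}
Suppose only that the supports lie in a fixed compact set and that $\log\gamma_0$ and $\log\gamma_n$ are $O(n)$. By Helly's theorem, every subsequence has a further subsequence along which $c$ and the limit in \eqref{lambda} exist. By Lemma \ref{ordering} and \eqref{robin}, it has root asymptotics.
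\end{remark}

\subsection{Step 2: The pinned zeros}
\begin{proposition}\label{pinned}
Let $Q_n\in\CC_n[X]$ satisfy $\|Q_n\|\le N^2$. Every limit point $u\in\mathcal L$ of $\frac1n\log|Q_n|$ is admissible.
\end{proposition}

\begin{proof}
Let $\mu$ be the measure of which $u$ is a potential. The inequality $u\le u_1$ follows from $|Q_n|\le N^2\sqrt{B_n}$.

Let $t\in(0,1)$ be a continuity point of $c$, and $k=\lfloor tn\rfloor$. By \eqref{interpolation}, $\frac1n\log|L_kQ_n|$ is bounded above by a function which tends to $u_t$ in $\Lloc$. Along a further subsequence, $\frac1n\log|Q_n-L_kQ_n|$ tends to a limit $u'$, which is subharmonic or identically $-\infty$. The triangle inequality gives $\max(u,u_t)=\max(u',u_t)$ almost everywhere, hence everywhere.

If $u'\equiv-\infty$, the set $\{u>u_t\}$ is empty. Otherwise $\Delta u'\ge2\pi\lambda_t$, because $Q_n-L_kQ_n$ vanishes at $x_0,\dots,x_k$. The sets $\{u>u_t\}$ and $\{u'>u_t\}$ coincide, and by \eqref{locality} $\Delta u=\Delta u'$ on this set. In both cases:
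\[
\mu\ge\lambda_t\quad\text{on the set }A_t=\{u>u_t\}.
\]
Take continuity points $t_1<\dots<t_p$. We use this inequality with $t_i$ on $A_{t_i}\setminus A_{t_{i+1}}$, and with $t_p$ on $A_{t_p}$. It shows that $\mu$ dominates the projection of the restriction of $\lambda$ to $\bigcup_iA_{t_i}\times[0,t_i]$. Let the set of the $t_i$ increase to a dense set. By \eqref{ut}, $u_s\le u_t+c(s)-c(t)$ on $\mathbb D$ for $s>t$. So the union increases to $\{\psi<u\}$ up to a $\lambda$-negligible set, and $u$ is admissible.
\end{proof}

\subsection{Step 3: Probability of staying below an obstacle}
We consider pairs $(\sigma,\rho)$ of positive measures with the same mass, where $\sigma\le\lambda$ and $\rho$ is a measure of finite energy on $\Sph$. For such a pair we write $\alpha=\lambda-\sigma$ and
\[
G_v(\sigma,\rho)=\int(\psi-\phi_0)\,d\sigma-\int\hat v\,d\rho+\frac12\En(\mu_*)-\frac12\En(\bar\alpha+\rho).
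\]

\begin{proposition}\label{obstacle}
For every obstacle $v$:
\[
\varlimsup_{n\to\infty}\frac1{n^2}\log\PP\big(|P_n|\le e^{nv}\text{ on }\CC\big)\le-\beta\sup G_v .
\]
In the complex case, and in the real case if $v$ is symmetric, the limit exists and equality holds.
\end{proposition}

\begin{proof}
The real case follows from the complex one. Indeed, if $P'$ and $P''$ are independent copies of the real polynomial, then $P=P'+iP''$ is the complex one. If $|P'|,|P''|\le e^{nv}$ then $|P|\le2e^{nv}$, and the factor $2$ multiplies the probability by at most $4^N$. Conversely, if $v$ is symmetric and $|P|\le e^{nv}$, then $|P'|,|P''|\le e^{nv}$, because $2P'(z)=P(z)+\overline{P(\bar z)}$ and similarly for $P''$. We now treat the complex case.

\medskip\noindent$\bullet$ \textbf{Reduction to a determinant}\smallskip

Consider the family made of the forms $\xi_j$ and of the forms $P\mapsto P(y)e^{-nv(y)}$, $y\in\CC$. For $J\subset\{0,\dots,n\}$ and $y\in\CC^J$, take the $\xi_k$ with $k\notin J$ and the forms at the $y_l$. Let $M(J,y)$ be the modulus of their determinant in the coordinates $\xi$. Let $M_n\in[1,\infty)$ be the supremum of $M(J,y)$. We claim that
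\begin{equation}\label{volume}
\PP\big(|P_n|\le e^{nv}\text{ on }\CC\big)=N^{O(n)}M_n^{-2}.
\end{equation}
By \eqref{equivalence}, the density of $\xi(P_n)$ is at most $N^{Cn}e^{-|\xi|^2/N}$, and it is at least $N^{-Cn}$ where $\max_j|\xi_j|\le1/N$. Choose $(J,y)$ with $M(J,y)\ge M_n/2$. Given $(\xi_k)_{k\notin J}$, the constraints at the $y_l$ confine $(\xi_j)_{j\in J}$ to a set of volume $\pi^{|J|}M(J,y)^{-2}$. This gives the upper bound. Conversely, the set where the $N$ chosen forms have modulus at most $1/(2N^2)$ has volume $N^{O(n)}M_n^{-2}$. By Cramer's rule, every form of the family has modulus at most $1/N$ on this set. This gives the lower bound.

It remains to show that $n^{-2}\log M_n\to\sup G_v$. The Vandermonde formula gives $\log M(J,y)=\Theta_n(J)+\Xi_n(J,y)$, where
\begin{align}
\Theta_n(J)&=\sum_{j\in J}\log w_j+\log V\big((x_j)_{j\in J}\big)=\sum_{j\in J}\log\Gamma_j-\sum_{j\in J,\ k\notin J,\ j<k}\log|x_j-x_k|,\label{Theta}\\
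\Xi_n(J,y)&=\sum_{l<l'}\log[y_l,y_{l'}]+\sum_{l}\sum_{k\notin J}\log[y_l,x_k]-n\sum_l\hat v(y_l)+|J|\sum_{k\notin J}\phi_0(x_k).\notag
\end{align}
The terms $\phi_0(y_l)$ cancel because each $y_l$ interacts with exactly $n$ points. If $\sigma$ has mass $s$, the continuous versions of these quantities are
\begin{align*}
\Theta(\sigma)&=\int c(t)\,d\sigma(x,t)-\iint_{t<t'}\log|x-x'|\,d\sigma(x,t)d\alpha(x',t'),\\
\Xi(\bar\sigma,\rho)&=-\frac12\En(\rho)-\En(\rho,\bar\alpha)-\int\hat v\,d\rho+s\int\phi_0\,d\bar\alpha .
\end{align*}
By \eqref{ut},
\[
\Theta(\sigma)=\int(\psi-\phi_0)\,d\sigma+\frac12\En(\bar\sigma)+\En(\bar\sigma,\bar\alpha)-s\int\phi_0\,d\bar\alpha,
\]
so that $G_v=\Theta+\Xi$.

For $\varepsilon\in(0,1)$, we define $\Theta_n^\varepsilon$ and $\Theta^\varepsilon$ by replacing each distance $r$ by $r\vee\varepsilon$, in the last expression of \eqref{Theta} and in the definition of $\Theta$. Then $\Theta_n^\varepsilon\le\Theta_n$, and $\Theta^\varepsilon$ increases to $\Theta$ as $\varepsilon\to0$. The set $\{t=t'\}$ is negligible for $\lambda\otimes\lambda$, so \eqref{Gamma} implies:
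\begin{equation}\label{truncated}
\frac1n\sum_{j\in J_n}\delta_{(x_j,j/n)}\to\sigma\quad\Longrightarrow\quad\frac1{n^2}\Theta_n^\varepsilon(J_n)\to\Theta^\varepsilon(\sigma).
\end{equation}

\medskip\noindent$\bullet$ \textbf{Lower bound on $M_n$}\smallskip

Fix $(\sigma,\rho)$ of mass $s>0$; the case $s=0$ corresponds to $J=\emptyset$. We can find sets $J_n$ as in \eqref{truncated}, by keeping the right proportion of the points \eqref{lambda} in each box of finer and finer partitions. Then $\varliminf n^{-2}\Theta_n(J_n)\ge\Theta(\sigma)$. Take the $y_l$ independent with law $H_\tau\rho/s$, whose potential is continuous. The mean of $n^{-2}\Xi_n(J_n,y)$ tends to $\Xi(\bar\sigma,H_\tau\rho)$. As $\tau\to0$, $H_\tau\rho$ tends to $\rho$ weakly and in energy. Hence $\varliminf n^{-2}\log M_n\ge G_v(\sigma,\rho)$.

\medskip\noindent$\bullet$ \textbf{Upper bound on $M_n$}\smallskip

Here the nodes may be extremely close to each other, and we use \eqref{greedy} to deal with it. Take $(J,y)$, depending on $n$, with $M(J,y)\ge M_n/2$. We work along a subsequence on which $n^{-2}\log M_n$ tends to its upper limit, and on which $\frac1n\sum_{j\in J}\delta_{x_j}\to\varsigma$ and $\frac1n\sum_l\delta_{y_l}\to\rho$. By upper semi-continuity, $\varlimsup n^{-2}\Xi_n\le\Xi(\varsigma,\rho)$, which is $-\infty$ if $\rho$ has infinite energy. Fix $\varepsilon$ and let
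\[
e(\varepsilon)=\iint\log^+\frac\varepsilon{|x-x'|}\,d\mu_*(x)d\mu_*(x'),
\]
which tends to $0$ with $\varepsilon$. It is enough to find $\sigma\le\lambda$ with $\bar\sigma=\varsigma$ such that, along a further subsequence:
\begin{equation}\label{goal}
\varlimsup n^{-2}\Theta_n(J)\le\Theta(\sigma)+e(\varepsilon).
\end{equation}

Cut the plane into squares of side $\delta$, with a uniformly random translation. We write $\sum^*$ for a sum restricted to the terms where $x_j$ and $x_k$ lie in different squares. Two points at distance $r$ are separated with probability at most $\min(1,2r/\delta)$. The function $\min(1,2r/\delta)\log^+(\varepsilon/r)$ is continuous on $[0,\infty)$. So, for fixed $\delta$, the mean of the sum below is at most $n^2(e(\varepsilon)+o(1))$. Letting $\delta\to0$ slowly, we can choose the grids so that
\begin{equation}\label{grid}
{\sum_{j,k}}^*\log^+\frac\varepsilon{|x_j-x_k|}\le n^2\big(e(\varepsilon)+o(1)\big).
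\end{equation}

Consider a square $q$, and let $J_q=\{j\in J\mid x_j\in q\}$ have $m$ elements. Let $k_1>\dots>k_m$ be the $m$ largest indices of nodes in $q$, and $p_i=\prod_{i'<i}(X-x_{k_{i'}})$. Then $e^{\Theta_n(J_q)}=|\det(w_jp_i(x_j))|$, where $j\in J_q$ and $1\le i\le m$. By \eqref{greedy}:
\[
w_j|p_i(x_j)|\le\Gamma_{k_i}\prod_{k>k_i,\ x_k\notin q}|x_j-x_k|^{-1}.
\]
We bound the determinant by $m!$ times its largest term, in every square. This gives an injection $\kappa:J\to\{0,\dots,n\}$ such that $x_j$ and $x_{\kappa(j)}$ lie in the same square and
\[
\Theta_n(J)\le\log N!+\sum_{j\in J}\Big(\log\Gamma_{\kappa(j)}-{\sum_{k>\kappa(j)}}^{\!\!*}\log|x_j-x_k|\Big)+{\sum_{j,k\in J,\ j<k}}^{\!\!\!\!*}\log|x_j-x_k| .
\]
We replace each distance $r$ by $r\vee\varepsilon$. The last sum increases, and the change in the other one is bounded by \eqref{grid}. The kernel is now bounded and Lipschitz. As $\mu_*$ has no atom, only $o(n^2)$ pairs of nodes share a square. At a cost $o(n^2)$, we can therefore remove the stars, replace $x_j$ by $x_{\kappa(j)}$ in both sums, and replace $x_k$ by $x_{\kappa(k)}$ in the last one. We obtain
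\[
\Theta_n(J)\le\Theta_n^\varepsilon(\kappa(J))+n^2\big(e(\varepsilon)+o(1)\big).
\]
Let $\sigma$ be a limit point of $\frac1n\sum_{j\in\kappa(J)}\delta_{(x_j,j/n)}$. Then $\sigma\le\lambda$ and $\bar\sigma=\varsigma$, and \eqref{truncated} gives \eqref{goal}.
\end{proof}

\subsection{Step 4: Proof of the large deviation principle}
For a potential $u$ of $\mu$, let $F(u)=\En(\mu-\mu_*)+2\int(\psi-u)^+d\lambda$. It is finite exactly when $\mu$ has finite energy. In this case $G_u$ is well defined, and expanding the energies gives
\begin{equation}\label{duality}
2G_u(\sigma,\rho)=\En(\mu-\mu_*)+2\int(\psi-u)\,d\sigma-\En(\mu-\bar\alpha-\rho)\le F(u).
\end{equation}
Suppose moreover that $u$ is admissible. Let $\sigma_u$ be the restriction of $\lambda$ to $\{\psi\ge u\}$. Then $\rho_u=\mu-\mu_*+\bar\sigma_u$ is a positive measure, and $2G_u(\sigma_u,\rho_u)=F(u)$.

Let also $u'\le u$ be a potential of a measure $\mu'$ of finite energy. We have
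\begin{align*}
\En(\mu'-\mu_*)-\En(\mu-\mu_*)&=\En(\mu'-\mu)+2\int(u-u')\,d(\mu-\mu_*),\\
(\psi-u')^+-(\psi-u)^+&\ge(u-u')1_{\psi\ge u}.
\end{align*}
It follows that
\begin{equation}\label{monotone}
F(u')-F(u)\ge\En(\mu'-\mu)+2\int(u-u')\,d\rho_u\ge\En(\mu'-\mu).
\end{equation}

\begin{proof}[Proof of Theorem \ref{LDP}]
Let $\mathcal F(u)=\frac\beta2F(u)$ if $u$ is admissible and, in the real case, symmetric. Let $\mathcal F(u)=\infty$ otherwise. The announced rate at $\mu$ is the infimum of $\mathcal F$ over the potentials of $\mu$. Let $U_n=\frac1n\log|P_n|$. We call cost of a set $A\subset\mathcal L$ the number $-\varlimsup n^{-2}\log\PP(U_n\in A)$. The event $\|P_n\|>N^2$ is negligible at this speed.

\medskip\noindent$\bullet$ \textbf{Exponential tightness}\smallskip

When $\|P_n\|\le N^2$, the constant $a$ of $U_n$ in \eqref{potential} is bounded above. If $a\le-M$, then $U_n\le v=\phi_0-M$, and $G_v(\lambda,\mu_*)=M+\int(\psi-\phi_0)d\lambda$. By Proposition \ref{obstacle}, for every $b$ there is a compact set $\mathcal K_b\subset\mathcal L$ whose complement has cost larger than $b$.

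\medskip\noindent$\bullet$ \textbf{Upper bound}\smallskip

We claim that if $\mathcal F(u)>b$, then $u$ has a neighborhood of cost larger than $b$. This is clear in the real case if $u$ is not symmetric. It follows from \eqref{upper} if $\mu$ has infinite energy, and from Proposition \ref{pinned} if $u$ is not admissible. In the remaining case, take obstacles $v_j$ such that $\hat v_j>\hat u$ and $\hat v_j$ decreases to $\hat u$. By monotone convergence, $\beta G_{v_j}(\sigma_u,\rho_u)\to\mathcal F(u)$. By Proposition \ref{obstacle}, the neighborhood $\{u'\le v_j\}$ has cost larger than $b$ for large $j$.

Consequently, every compact set on which $\mathcal F>b$ has an open neighborhood of cost larger than $b$. We apply this to the elements of $\mathcal K_b$ whose measure lies in a given closed set, and we obtain the upper bound.

\medskip\noindent$\bullet$ \textbf{Lower bound}\smallskip

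Let $O$ be open, and let $u$ be a potential of $\mu\in O$ with $b=\mathcal F(u)<\infty$. Take $v_j$ as above, symmetric in the real case. Writing $\mu'$ for the measure of $u'$, the compact sets
\[
A_j=\{u'\in\mathcal K_b\mid u'\le v_j,\ \mu'\notin O\}
\]
decrease to a compact set on which $u'\le u$ and $\mu'\ne\mu$. By \eqref{monotone}, $\mathcal F>b$ on this set. It has therefore an open neighborhood of cost larger than $b$, which contains some $A_j$. We have
\[
\PP(\mu_n\in O)\ge\PP(U_n\le v_j)-\PP(U_n\in A_j)-\PP(U_n\notin\mathcal K_b).
\]
By \eqref{duality}, $\beta G_{v_j}\le\beta G_u\le b$. By Proposition \ref{obstacle}, the first term is at least $e^{-bn^2-o(n^2)}$, and the other two are exponentially smaller. This proves the lower bound.

Finally, suppose that the rate at $\mu$ is larger than $b$. The potentials of $\mu$ in $\mathcal K_b$ have an open neighborhood of cost larger than $b$. By compactness, $\mu$ has a neighborhood $O$ with $\varlimsup n^{-2}\log\PP(\mu_n\in O)<-b$. By the lower bound, the rate is larger than $b$ on $O$. So the rate function is lower semi-continuous, and it is good because $\Mo(\Sph)$ is compact.
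\end{proof}

\section{Large deviations for a fixed measure}
Here $\nu_n=\nu$, so that $B_{n,k}=B_k\ge1$ and $\gamma_0=1$. If 2) holds in Theorem \ref{fixed}, we have root asymptotics with $u_t=tg$ and $\lambda=\mu_*\otimes dt$. When $u\le g$, the set of $t$ such that $tg(x)<u(x)$ has length $u^+(x)/g(x)$. So \eqref{rate} is $I_g$. It is finite at every measure of finite energy, because a potential is admissible when its constant is negative enough. This proves 1).

In Steps 1 and 2 we assume 1), and we call $\mathcal I$ the rate function. After a dilation, $K\subset\mathbb D$. Let $\mu_*$ be a limit point of $(m_n)$. Theorem \ref{universal}, applied along a subsequence, shows that $\mathcal I(\mu_*)=0$ and $\mathcal I(\mu)\ge\frac\beta2\En(\mu-\mu_*)$. So $\mu_*$ is the only zero of $\mathcal I$, and $m_n\to\mu_*$. By \eqref{robin}, it remains to prove that $\frac1n\log\gamma_n$ has a finite limit.

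\subsection{Step 1: Growth of the leading coefficients}
\begin{lemma}\label{growth}
Under assumption 1) we have $\log\gamma_n=O(n)$.
\end{lemma}

\begin{proof}
Take $\mu\ne\mu_*$ with $\mathcal I(\mu)<\infty$. There are $t\in(0,1)$ and a closed neighborhood $A$ of $\mu$ such that no element of $A$ dominates $t\mu_*$. We have $\PP(\mu_n\in A)\ge e^{-Cn^2}$ for large $n$. Fix $t<t_1<t_2<1$, and let $k$, $k_1$, $k_2$ be the integer parts of $tn$, $t_1n$, $t_2n$. It suffices to show that $\log\gamma_{k_2}\le\log\gamma_{k_1}+Cn$. Indeed, every integer is of the form $k_2$, and iterating this inequality gives a geometric series.

Suppose on the contrary that $\gamma_{k_2}=e^{2nr_n}\gamma_{k_1}$, with $r_n\to\infty$ along a subsequence. Let $|P|_\infty$ be the largest modulus of a coefficient of $P$. Given $a_{j+1},\dots,a_n$, the coefficient of $X^j$ in $P_n$ is $\gamma_ja_j$ plus a constant. Hence:
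\[
\PP\big(|P_n|_\infty\le e^{nr_n}\gamma_{k_1}\big)\le(2e^{-nr_n})^{n-k_2}.
\]
This is negligible compared with $e^{-Cn^2}$. So there are polynomials $Q_n$ of degree $n$ with $\mu_{Q_n}\in A$, $\|Q_n\|\le N^2$ and $|Q_n|_\infty\ge e^{nr_n}\gamma_{k_1}$. Along a further subsequence, $\frac1n\log(|Q_n|/|Q_n|_\infty)$ tends to a potential $u$ of some $\mu'\in A$.

By Lemma \ref{ordering}, there is $j\in[k,k_1]$ with $\Gamma_j\le N^C\gamma_j$, and therefore $\Gamma_k\le N^C\gamma_{k_1}$. By \eqref{interpolation}, $\frac1n\log(|L_kQ_n|/|Q_n|_\infty)\to-\infty$ locally uniformly. Thus $\frac1n\log(|Q_n-L_kQ_n|/|Q_n|_\infty)$ also tends to $u$. The polynomial $Q_n-L_kQ_n$ vanishes at $x_0,\dots,x_k$, whose empirical measure tends to $\mu_*$ by Lemma \ref{ordering}. We get $\mu'\ge t\mu_*$, which is a contradiction.
\end{proof}

\subsection{Step 2: Recovering the leading coefficients from the rate function}
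\begin{proof}[End of the proof of Theorem \ref{fixed}]
By Lemma \ref{growth} and Remark \ref{helly}, every subsequence has a further subsequence with root asymptotics. Along it:
\[
\lambda=\mu_*\otimes dt,\qquad u_t=c(t)+tp,\qquad 0\le c(t)\le Ct,\qquad p(z)=\int\log|z-x|\,d\mu_*(x).
\]
The rate function given by Theorem \ref{LDP} must be $\mathcal I$. We compute \eqref{rate} at $\mu^t=t\mu_*+(1-t)\nu_S$, where $t\in[0,1)$ is a continuity point of $c$. This measure is symmetric in the real case. Its potentials are the functions $u=a+tp+(1-t)\log^+|z|$.

If $a>c(t)$, then $u>u_s$ on $\mathbb D$ for some $s>t$, since $p\le0$ on $\mathbb D$. Such a potential is not admissible, as $\mu^t$ does not dominate $s\mu_*$. If $a=c(t)$, then $u=u_t\le u_1$ on the unit disc, and $u\le u_1$ outside by the maximum principle. The restriction of $\lambda$ to $\{\psi<u\}$ has a projection at most $t\mu_*$. So $u$ is the largest admissible potential. As $\En(\mu^t-\mu_*)=-(1-t)^2\int p\,d\mu_*$, we find
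\begin{equation}\label{recover}
\frac2\beta\,\mathcal I(\mu^t)=\En(\mu^t-\mu_*)+2\int_t^1\!\!\int(u_s-u_t)\,d\mu_*\,ds=2\int_t^1\big(c(s)-c(t)\big)ds .
\end{equation}

Let $h$ be the difference of the functions $c$ obtained along two subsequences. By \eqref{recover}, $\int_t^1h=(1-t)h(t)$ for almost every $t$. So $\frac1{1-t}\int_t^1h$ is constant, and $h$ is equal to this constant almost everywhere. As $|h(t)|\le Ct$, the constant is $0$. Fix one of the functions $c$ and a continuity point $t\in(0,1)$ of it. By monotonicity, all the others take the same value at $t$. So $\frac1n\log\gamma_{\lfloor tn\rfloor}$ converges along the full sequence, and $\frac1n\log\gamma_n$ converges too.
\end{proof}

\subsection{Step 3: Regular measures and examples}
\begin{proof}[Proof of Corollary \ref{necessary}]
Let $\mu_K$ be the equilibrium measure of $K$, and $g_K=\int\log|\cdot-x|\,d\mu_K(x)-\log\capa K$ its Green function. It vanishes quasi-everywhere on $K$. A potential $u$ satisfies $u\le g_K$ if and only if $u\le0$ quasi-everywhere on $K$, and the constraint on $\mu$ is then empty. Hence $I_{g_K}(\mu)=\En(\mu-\mu_K)-2\int u\,d\mu_K$ for the largest such $u$. Expanding the energy shows that $I_{g_K}=I_K$.

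Assume that $\nu$ is regular, and let $\mu$ be a limit point of $(m_n)$. It is supported in $K$. By \eqref{robin} and $B_n\ge1$, we have $\int\log|z-x|\,d\mu(x)\ge\log\capa K$ for all $z$. Integrating against $\mu$ shows that $\mu=\mu_K$. So $\frac1{2n}\log B_n\to g_K$, and the zeros are governed by $I_K$.

Conversely, assume that the zeros are governed by $I_K$, with $K\subset\mathbb D$ after a dilation. By Theorem \ref{fixed}, $c(t)=t\lim\frac1n\log\gamma_n$. Formula \eqref{recover} at $t=0$ gives $\lim\frac1n\log\gamma_n=I_K(\nu_S)=-\log\capa K$.

Finally, a set which is non-thin at all its points is regular for the Dirichlet problem. For such a support, $\nu$ is regular if and only if it has the Bernstein-Markov property \cite[Theorem 3.2.3]{ST}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{example}]
We use the van der Corput sequence $\zeta_j=\exp(\pi i\sum_m\epsilon_m2^{-m})$, where $j=\sum_m\epsilon_m2^m$ in base $2$. Let $\Phi_k=\prod_{j<k}(X-\zeta_j)$. It is a product of binomials $X^{2^m}-\zeta$ with $|\zeta|=1$, one for each non-zero digit of $k$. Each of them has modulus $2$ at $\zeta_k$. So $|\Phi_k(\zeta_k)|\ge1$, and $|\Phi_k|\le k+1$ on $S$.

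Let $s_0=0$ and $1\le s_{j+1}-s_j\le2$. Let $\nu$ be the probability measure proportional to $\sum_je^{-2s_j}\delta_{\zeta_j}$. We have $1/\gamma_k\le\|\Phi_k\|\le C(k+1)e^{-s_k}$. Keeping only the first $N$ atoms in the Gram determinant gives $\prod_{k\le n}\gamma_k\le C^N\prod_{k\le n}e^{s_k}$. Hence $\sum_{k\le n}|\log\gamma_k-s_k|=O(n\log n)$. As $(\gamma_k)$ is non-decreasing and $(s_k)$ has bounded increments, $\log\gamma_n=s_n+o(n)$.

Let $\mu$ be a limit point of $(m_n)$. It is supported in $S$. The $\zeta_j$ are equidistributed and $B_n\ge|\Phi_n|^2/\|\Phi_n\|^2$, so \eqref{robin} gives $\int\log|z-x|\,d\mu(x)\ge0$ in the open unit disc. This harmonic function vanishes at $0$, hence on the whole disc, and $\mu=\nu_S$. By \eqref{concentration} and the Borel-Cantelli lemma, $\mu_n\to\nu_S$ almost surely.

For 1), take $s_j=j$, so that $g=1+\log^+|z|$. If $\mu(S)=0$, a potential is admissible if and only if $u\le0$ almost everywhere on $S$, which is equivalent to $u\le0$ on $S$. Thus $I_g(\mu)=I_S(\mu)+1$. Now let $\mu=(1+\varepsilon\cos\theta)\nu_S$, with $\varepsilon>0$ small. We have $I_S(\mu)=\varepsilon+\varepsilon^2/4$. The potential equal to $1-\varepsilon-\frac\varepsilon2(1+\cos\theta)$ on $S$ is admissible, and it gives $I_g(\mu)\le5\varepsilon^2<I_S(\mu)$.

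For 2), choose $(s_j)$ such that $s_n/n$ does not converge. By Remark \ref{helly} and Theorem \ref{LDP}, any rate function would be finite at more than one point. By Theorem \ref{fixed} and \eqref{robin}, $\frac1n\log\gamma_n$ would then converge, which is false.
\end{proof}

\end{document}
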